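# First-Reply Descent: Nearly Optimal Acceleration on Smooth Convex Losses with Any Byzantine Fraction below One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server that acts on the first gradient to arrive does not wait for stragglers, but Byzantine workers can win the race and dictate entire steps. We show that this costs almost nothing in the number of gradients. Suppose the loss is smooth and strongly convex with condition number $\kappa$, and honest workers return its exact gradient. For every $A>1$ we construct a deterministic server whose distance to the minimizer, after $H$ true and $E$ arbitrary replies in any order, is at most
$$2R\exp\!\big(-(H-AE)/\kappa^{1/2+o(1)}\big),$$
where $R$ bounds the initial distance. The bound holds in every dimension and uses no validation data or worker identities. It gives linear convergence at nearly Nesterov's rate for any fixed fraction of false replies below one half. Both this threshold and the exponent of $\kappa$ are optimal. This server is not computationally efficient. For every $\gamma>0$, a second server uses $O(d\log 2\kappa)$ operations per reply in dimension $d$, attains exponent $1/2+\gamma$, and tolerates a fraction of false replies that depends only on $\gamma$.

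## 1 Introduction

Consider a parameter server and $N$ workers that minimize a loss $F:\mathbb R^d\to\mathbb R$. Up to $f$ workers are Byzantine and may send any vector at any time. A robust gradient aggregation rule (GAR) protects a step by collecting enough replies to outvote them [2], so the step must wait for many workers. A fastest-$k$ server avoids the wait, but for small $k$ every reply in a step may be Byzantine.

Yan, Chaudhari and Kleinrock [1] proposed dSTAR to resolve this conflict. It judges each arriving gradient against a validation gradient and a threshold taken from the training history. Their goals are to wait for few workers, to keep the breakdown point $N>2f$, and to converge linearly. Their convergence bound, however, retains an additive term that does not vanish even for exact gradients.

We ask whether history can really replace voting. We take the extreme case, with $k=1$ and no validation set. The server sees one stream of alleged gradients, and an adversary chooses which ones to replace. Repeating each query does not solve the problem, because the adversary can concentrate its replies on a few steps. Acceleration makes matters worse, since a false gradient stays in the momentum and its effect cannot be checked with one query.

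We answer the question for smooth convex losses with exact honest gradients. The server can ensure that each false reply cancels barely more than one true reply, while the remaining true replies drive convergence at nearly the optimal rate.

## 2 Related work

The $(\alpha,f)$-resilience of [2] constrains every step, which is too much to ask when the adversary controls whole steps. We use a guarantee on the entire run.

**Definition 2.1 ($(A,\tau)$-resilience).** Let $H_t$ and $E_t$ count the true and false replies among the first $t$. A server is $(A,\tau)$-resilient if, under the assumptions of Section 4, its model satisfies
$$\|\theta_t-\theta^*\|\le 2R\exp\!\Big(-\frac{H_t-AE_t}{\tau}\Big)$$
for every reply sequence and every $t$.

Such a server converges linearly whenever the fraction of false replies is bounded by a constant below $1/(1+A)$.

The accelerated Byzantine methods of [7, 8] aggregate an honest majority in every step. Asynchronous and partial-participation methods use frequency filters [3], validation data [4], weighted per-worker histories [5], throttling [6], or clipping with random sampling [9]. These works treat noisy or heterogeneous gradients, which we do not. Inexact-oracle theory [11] assumes that every error is small. Regret bounds with outliers [10] grow linearly in the number of outliers, so a constant fraction leaves an error floor. We know of no earlier accelerated rate under a constant fraction of arbitrary, adversarially timed gradients.

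Our model is a continuous version of searching with lies [12]. On graphs, a fraction of lies below one half can be tolerated by querying weighted medians [13]. In $\mathbb R^d$, a cut through a single point is only guaranteed to remove a $1/(d+1)$ share of an arbitrary weight distribution, so that argument does not carry over.

Several ingredients are borrowed:

- The confirmation counter is the Boyer–Moore vote [15]. Multiplicative reweighting and backtracking are standard in noisy search [12–14, 26].
- Acceleration by subspace minimization goes back to Nemirovski and Yudin [16]; see also [17]. Acceleration by inexact proximal steps is developed in [18, 19].
- Lemma 5.3 combines Forster's transform [20] with Gaussian concentration, in the manner of Klartag [21]. Deep flats of this kind are studied in [22].

## 3 Contributions

For smooth, strongly convex losses with exact honest gradients, we prove the following.

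1. For every $A>1$ there is an $(A,\kappa^{1/2+o(1)})$-resilient server (Theorem 5.7). This is a bound on replies, not on server computation.
2. For every $\gamma>0$ there is an $(O_\gamma(1),O_\gamma(\kappa^{1/2+\gamma}))$-resilient server with nearly linear time per reply (Theorem 5.8).
3. With a quota on each worker, the first result applies to a fastest-worker server whenever $f/N$ is bounded by a constant below $1/2$ (Corollary 6.2).

Corollary 6.1 removes strong convexity.

**Table 1.** Replies needed to reach distance $\varepsilon$ when at most $E$ are false. Here $\gamma>0$ is any constant.

| Method | Replies | Operations per reply |
|---|---|---|
| Nesterov, with a vote at each step | $O\big((E+1)\sqrt\kappa\log\frac{\kappa R}{\varepsilon}\big)$ | $O(d)$ |
| Theorem 5.8 | $O_\gamma\big(\kappa^{1/2+\gamma}\log\frac{2R}\varepsilon+E\big)$ | $O(d\log 2\kappa)$ |
| **Theorem 5.7** | $\kappa^{1/2+o(1)}\log\frac{2R}\varepsilon+(2+\gamma)E$ | not bounded |
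| Lower bound (Remark 5.9) | $\max\{\Omega(\sqrt\kappa\log\frac R\varepsilon),\,2E\}$ | |

## 4 Assumptions

**A1 (Loss).** $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $\theta^*$. The server knows $\mu$ and $L$. We write $\kappa=L/\mu$ and $\ell=\ln(16\kappa)$.

**A2 (Starting point).** The server knows $\theta_0$ and $R>0$ with $\|\theta_0-\theta^*\|\le R$.

**A3 (Replies).** In each round the server chooses a query $y$ and receives one vector $g$. The pair $(y,g)$ is *true* if $g=\nabla F(y)$ and *false* otherwise. The query need not equal the current model.

Our servers are deterministic and our bounds hold for every reply sequence. The adversary may therefore know everything.

## 5 Algorithm

A *target* is a set of pairs $(y,g)$, such as the pairs with small $\|g\|$. The server can test whether a pair is in a target, but not whether it is true. The *balance* of a collection of replies is $H-AE$, where $H$ and $E$ count its true and false members.

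**Searches.** For $D\ge1$, an *$(A,D)$-search* for a target $P$ is a rule for choosing queries such that every finite run containing no pair of $P$ has balance at most $D$.

**Confirmation.** Given a search for $P$ and an integer $W\ge1$, the routine Confirm runs the search. When a pair $(y,g)\in P$ arrives, Confirm withholds it from the search and starts an *episode*. It sets a counter to $1$ and queries $y$ repeatedly. A reply equal to $g$ raises the counter by one, and any other reply lowers it by one. At $W$, Confirm outputs $(y,g)$. At $0$, it discards the episode and resumes the search where it stopped.

**Reductions.** Let $1<a<A$. A target $P$ *reduces with cost $K$* to a family of targets if there is a rule with the following property. The rule adaptively selects targets $P_1,P_2,\dots$ from the family, and is handed an arbitrary pair in $P_i\setminus P$ each time. At all times, the numbers $n_+$ and $n_-$ of true and false pairs it has been handed satisfy
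$$n_+-an_-\le K.$$

**Model updates.** The server keeps a model $x$ and a scale $r$, initially $\theta_0$ and $R$. For a small constant $\zeta$, define
$$\mathrm{Near}(x,r)=\{(y,g):\|g\|\le\zeta\mu\max(r,\|y-x\|)\},$$
$$\mathrm{Far}(x,r)=\{(y,g):\|g\|\ge L(\|y-x\|+r/\zeta)\}.$$
A true Near pair locates $\theta^*$. A true Far pair shows that $r$ is too small. For $v\in\mathbb R^d$, define the unit vector
$$u(v)=\frac{(2v,\ \|v\|^2-1)}{1+\|v\|^2}\in\mathbb R^{d+1}.$$
The server calls Confirm on $\mathrm{Near}\cup\mathrm{Far}$. It sets $\hat u=u((y-x)/r)$ if the output is in Near, and $\hat u=(0,1)$ otherwise. It then updates
$$(x,r)\leftarrow(x,r)+\zeta r\hat u\tag{1}$$
and repeats. The model $\theta_t$ is the value of $x$ after $t$ replies.

### 5.1 Time complexity

Each round waits for one reply. The server of Theorem 5.7 also maintains densities on subspaces of dimension $\kappa^{o(1)}$ and computes balanced subspaces for them. We give no polynomial-time implementation of that step. The server of Theorem 5.8 stores $O(\log2\kappa)$ vectors and uses only elementary vector operations.

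### 5.2 Byzantine resilience analysis

All lemmas and theorems of this section are proved in the appendix. The first shows that reductions can be nested to any depth *without increasing $A$*.

**Lemma 5.1.** *Let $1<a<A$, $W=\lceil(a+1)D/(A-a)\rceil$ and $S=D+W$.*

*(i) When Confirm uses an $(A,D)$-search, its balance is always at most $S$. If it outputs a false pair, its final balance is at most $-aS$.*

*(ii) If $P$ reduces with cost $K$ to targets that have $(A,D)$-searches, then $P$ has an $(A,(K+1)S)$-search.*

Let $\Pi_U$ denote orthogonal projection onto a linear subspace $U$. For a positive semidefinite matrix $Q$, put
$$P(U,Q,\varepsilon)=\{(y,g):\ y\in U,\ \|\Pi_U(g+Qy)\|\le\varepsilon\}.$$
A true pair in this target approximately minimizes $G(y)=F(y)+\frac12\langle y,Qy\rangle$ over $U$. For the rest of this subsection, assume $\|\nabla F(0)\|\le M$ for a known $M$, and let
$$0\preceq Q\preceq LI,\qquad 0<\varepsilon\le M,\qquad \varepsilon'=\frac{\varepsilon}{8\sqrt\kappa},\qquad\Lambda\ge\ln\frac{16\kappa M}{\varepsilon}.$$

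The next reduction accelerates by storing a subspace in place of a momentum vector. A false pair enlarges the subspace but cannot undo progress.

**Lemma 5.2.** *Let $\mu/2\le\sigma\le L$ and $\sigma\le\lambda\le2L$. Suppose $Q\succeq(\sigma-\mu/2)\Pi_{V_0^\perp}$ for a subspace $V_0$, and put $K=\lceil9\Lambda\sqrt{\lambda/\sigma}\rceil$. Then $P(\mathbb R^d,Q,\varepsilon)$ reduces with cost $K$ to each of the following families, where $V\supseteq V_0$ and $\dim V\le\dim V_0+2K$:*

*(i) the targets $P(\mathbb R^d,\,Q+\lambda\Pi_{V^\perp},\,\varepsilon')$;*

*(ii) if $\lambda=2L$, the targets $P(V,Q,\varepsilon')$.*

Iterating this lemma leaves problems of low dimension but large condition number. We solve them with nearly bisecting cuts, obtained by minimizing over a subspace whose dimension is smaller by a constant factor.

**Lemma 5.3.** *For each $\eta\in(0,1/2)$ there is $c>0$ with the following property. Let $\nu$ be a probability measure on $\mathbb R^m$, $m\ge2$, with bounded density and bounded support. There is a subspace $Y$ with $cm\le\dim Y\le m-1$ such that*
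$$\nu\{v:\langle p,v\rangle<0\}\le\tfrac12+\eta\qquad\text{for all }p\in Y\setminus\{0\}.$$

**Lemma 5.4.** *There are $c,C>0$ depending only on $a$ such that the following holds. If $m=\dim U\ge2$, then $P(U,Q,\varepsilon)$ reduces with cost $Cm\Lambda$ to targets $P(U',Q,\varepsilon')$ with $\dim U'\le(1-c)m$. If $m\le1$, it has an $(A,C\Lambda)$-search whose queries have norm at most $2M/\mu$.*

**Lemma 5.5.** *Let $A>1$ and $\ln(M/\varepsilon)\le C_0\ell$. The target $\{(y,g):\|g\|\le\varepsilon\}$ has an $(A,D)$-search with*
$$D\le\sqrt\kappa\,\exp\!\big(C(\ell\ln\ell)^{2/3}\big),$$
*where $C$ depends only on $A$ and $C_0$. Whatever the replies, its queries have norm at most $2M/\mu$.*

### 5.3 Convergence analysis

**Lemma 5.6.** *Let $0<\zeta\le1/10$ and $(1+2\zeta)/(1-3\zeta)\le a<A$. Suppose every target $\mathrm{Near}(x,r)\cup\mathrm{Far}(x,r)$ has an $(A,D)$-search that is valid for all $F$ satisfying A1. With $W,S$ as in Lemma 5.1, update (1) is $(A,\tau)$-resilient for $\tau=S/(\zeta(1-3\zeta))$.*

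**Theorem 5.7 (Main theorem).** *For every $A>1$ there is a constant $C_A$ such that, under A1–A3 and in every dimension, there is a deterministic $(A,\tau)$-resilient server with*
$$\tau\le\sqrt\kappa\,\exp\!\big(C_A(\ell\ln\ell)^{2/3}\big)=\kappa^{1/2+o(1)}.$$

**Theorem 5.8.** *For every $\gamma>0$ there are constants $A_\gamma,C_\gamma$ such that, under A1–A3, there is a deterministic $(A_\gamma,\tau)$-resilient server with $\tau\le C_\gamma\kappa^{1/2+\gamma}$. It stores $O(d\log2\kappa)$ numbers and uses $O(d\log2\kappa)$ arithmetic operations per reply.*

**Remark 5.9 (Optimality).** In sufficiently high dimension, deterministic methods need $\Omega(\sqrt\kappa\log(R/\varepsilon))$ gradients for large $\kappa$ and $R/\varepsilon$, even when all are true [16, 23]. So the exponent $1/2$ is optimal.

For the threshold, take two translates of $\frac\mu2\|\cdot\|^2$ whose minimizers are at distance $R$ from $\theta_0$ in opposite directions. Answer with their gradients alternately. After any even number of rounds, half the replies are true for each function, and the model is at distance at least $R$ from one minimizer. Thus $A<1$ is impossible, and more than $2E$ replies are needed.

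**Remark 5.10 (Smoothness is essential).** Let $v_1,\dots,v_m$ be the unit vertices of a centered regular simplex, and let $F_j=\max_{i\ne j}\langle v_i,\cdot\rangle$ on the unit ball. Answer each query $y$ with a vertex maximizing $\langle v_i,y\rangle$ over all $i$. This is a true subgradient of $F_j$ unless the vertex is $v_j$.

The output $\theta$ has $\langle v_{i_0},\theta\rangle\ge0$ for some $i_0$. Some $v_j$ with $j\ne i_0$ was returned in at most a $1/(m-1)$ fraction of the rounds. Yet $F_j(\theta)\ge0$, while $F_j(v_j)=-1/(m-1)$. Any positive fraction of false replies therefore forces an error floor for deterministic servers on Lipschitz convex losses. In particular, our theorems cannot follow from a generic error-correcting simulation of first-order methods.

## 6 Results for convex losses and fastest-worker training

**Corollary 6.1.** *Fix $\alpha<1/2$. Let $F$ be convex and $L$-smooth, with a minimizer within $R$ of $\theta_0$. Given $T$ replies, of which at most $\alpha T$ are false, a deterministic server finds $\theta$ with $F(\theta)-\min F\le LR^2/T^{2-o(1)}$.*

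*Proof.* For a desired error $\varepsilon$, put $\mu=\varepsilon/R^2$ and $F_\mu=F+\frac\mu2\|\cdot-\theta_0\|^2$. Its condition number is $\kappa=1+LR^2/\varepsilon$, and its minimizer $\theta_\mu$ is within $R$ of $\theta_0$. Moreover,
$$F(\theta)-\min F\le\tfrac{L+\mu}2\|\theta-\theta_\mu\|^2+\tfrac\varepsilon2.$$
Apply Theorem 5.7 to $F_\mu$, with $A>1$ such that $(1+A)\alpha<1$. The error is at most $\varepsilon$ once $(1-(1+A)\alpha)T\ge\tau\ln(2\sqrt\kappa)$. ∎

Byzantine workers might win every race. A quota, similar in purpose to the frequency filter of [3], limits how often they do so.

**Corollary 6.2.** *Assume A1 and A2. Let at most $\alpha N$ of the $N$ workers be Byzantine, where $\delta=1-2\alpha>0$, and let honest workers return $\nabla F$ at the broadcast query. Take $\tau$ from Theorem 5.7 with $A=1+\delta/2$. For $\varepsilon<R$, put*
$$q=\Big\lceil\frac{4\tau\ln(2R/\varepsilon)}{\delta N}\Big\rceil.$$
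*In each round, accept the first reply to the current query from a worker with fewer than $q$ accepted replies. Then, for every order of arrivals:*

*(i) There are at most $Nq\le N+4\tau\ln(2R/\varepsilon)/\delta$ rounds.*

*(ii) Until $Nq/2$ honest replies have been accepted, more than $\delta N/2$ honest workers are eligible. From then on, $\|\theta_t-\theta^*\|\le\varepsilon$.*

*If honest delays are independent exponentials of mean $\Delta$, drawn afresh in each round, the expected total waiting time until then is at most $2q\Delta/\delta$.*

*Proof.* Part (i) follows from the quota. Before $Nq/2$ honest replies, fewer than $N/2$ honest workers have exhausted their quota. This leaves more than $(1-\alpha)N-N/2=\delta N/2$ eligible. Afterwards, since $E_t\le\alpha Nq$,
$$H_t-AE_t\ge Nq\big(\tfrac12-\alpha-\tfrac\delta4\big)=\tfrac14\delta Nq\ge\tau\ln(2R/\varepsilon).$$
Each of the at most $Nq$ earlier rounds has conditional expected length at most $2\Delta/(\delta N)$. ∎

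For fixed $\alpha$, the expected waiting time is
$$O\Big(\Delta\Big(1+\frac{\kappa^{1/2+o(1)}\log(2R/\varepsilon)}{N}\Big)\Big).$$
By comparison, when $f=\Theta(N)$ and the Byzantine workers stay silent, collecting $f+1$ replies takes expected time $\Omega(\Delta)$ in *each* step.

## 7 Discussion and conclusion

For smooth convex losses with exact honest gradients, comparison across time can replace comparison across workers. One reply per round is compatible with a breakdown point of one half and with the optimal exponent of acceleration.

Three questions remain open. The factor $\kappa^{o(1)}$ may be removable, and its constants grow quickly as $A\to1$. Our efficient server tolerates only a small constant fraction of false replies. Finally, we do not treat the minibatch noise or separate data shards of [1]. Heterogeneous honest losses force an error floor [24], and reaching the optimal floor at our rate is the natural next problem.

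## A Appendix

### A.1 Byzantine resilience analysis

**Proof of Lemma 5.1.** Consider an episode for $(y,g)$, including the reply that starts it, and let $w$ be its counter.

- If the pair is true, each increment adds $1$ to the balance and each decrement adds $-A\le-1$. The episode has balance at most $w$.
- If the pair is false, each increment adds $-A$ and each decrement adds at most $1\le A$. The episode has balance at most $-Aw$.

Discarded episodes therefore have nonpositive balance. The replies outside episodes form a run of the search with no pair in its target, so their balance is at most $D$. The total is always at most $D+W$. At a false output it is at most $D-AW\le-a(D+W)$. This proves (i).

For (ii), run the reduction and supply each pair by calling Confirm on the selected target. On a run with no pair in $P$, every output lies in $P_i\setminus P$. Summing (i) over the completed calls and the current call bounds the balance by $S(n_+-an_-)+S\le(K+1)S$. ∎

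**Proof of Lemma 5.2.** Start with $V=V_0$ and select the target indexed by $V$. On receiving $(y,g)$, put $h=g+Qy$ and
$$p=-\lambda\Pi_{V^\perp}y\ \text{ in case (i)},\qquad p=\Pi_{V^\perp}h\ \text{ in case (ii)}.$$
Replace $V$ by $V'=V+\mathbb Rp$. Reset to $V_0$ after every block of $2K$ pairs.

The pair lies in the selected target and $\|h\|>\varepsilon$. In both cases this gives
$$p\perp V,\qquad y\in V',\qquad\langle p,y\rangle\le0,\qquad\|h-p\|\le\varepsilon',\qquad\|p\|\ge\varepsilon/2.$$
Let $z^*$ minimize $G$, and define
$$\Gamma(V)=\min_VG-G(z^*),\qquad\Psi(V)=\Gamma(V)+\frac\sigma2\|\Pi_{V^\perp}z^*\|^2.$$
Both terms of $\Psi$ are nonincreasing as $V$ grows, so false pairs never increase $\Psi$.

Suppose now that the pair is true, so $h=\nabla G(y)$. Strong convexity of $F$ and the hypothesis on $Q$ give, for every $z$,
$$G(z)\ge G(y)+\langle h,z-y\rangle+\frac\mu4\|z-y\|^2+\frac\sigma2\|\Pi_{V'^\perp}(z-y)\|^2.$$
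Put $\xi=\varepsilon'^2/\mu=\varepsilon^2/(64L)$, and note that $\xi\le\|p\|^2/(8\lambda)$. Absorbing $h-p$ into the term with $\mu/4$ and using $y\in V'$, we obtain
$$G(z)\ge G(y)+\langle p,z-y\rangle+\frac\sigma2\|\Pi_{V'^\perp}z\|^2-\xi.\tag2$$

First take $z\in V$. In case (i), (2) gives $G(y)\le\min_VG-\|p\|^2/\lambda+\xi$. In case (ii), it gives $G(y)\le\min_VG+\xi$. In that case $G$ is $\lambda$-smooth and $\langle h,p\rangle=\|p\|^2$, so also
$$G(y-p/\lambda)\le G(y)-\|p\|^2/(2\lambda).$$
Thus $\Gamma(V)-\Gamma(V')\ge\|p\|^2/(4\lambda)$ in both cases. With $s=|\langle p,z^*\rangle|/\|p\|$, it follows that
$$\Psi(V)-\Psi(V')\ge\frac{\|p\|^2}{4\lambda}+\frac{\sigma s^2}2\ge\max\Big\{\xi,\ \frac12\sqrt{\frac\sigma\lambda}\,\|p\|s\Big\}.\tag3$$

Next take $z=z^*$ in (2). Since $\langle p,y\rangle\le0$, we get $\Psi(V')\le\|p\|s+\xi$. By (3), this is at most $3\sqrt{\lambda/\sigma}\,(\Psi(V)-\Psi(V'))$. Every true pair therefore satisfies
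$$\Psi(V)\ge\xi,\qquad\Psi(V)\ge\Big(1+\frac13\sqrt{\frac\sigma\lambda}\Big)\Psi(V').$$

Since $\|\nabla G(0)\|\le M$,
$$\Psi(V_0)\le\frac{M^2}{2\mu}+\frac{\sigma M^2}{2\mu^2}\le\frac{LM^2}{\mu^2}\le e^{2\Lambda}\xi.$$
Using $\ln(1+x)\ge3x/4$ on $[0,1/3]$, a block contains at most $1+8\Lambda\sqrt{\lambda/\sigma}\le K$ true pairs. A completed block thus has at least as many false pairs as true ones. Hence $n_+-an_-\le K$ at all times. ∎

**Proof of Lemma 5.3.** Put
$$c_0=\frac{\eta^4}{64\ln(1+16/\eta^2)},\qquad n=\max\{1,\lfloor c_0m\rfloor\}.$$
Then $c_0m/2\le n\le m-1$, so it suffices to find $Y$ of dimension $n$.

Suppose $n=1$. The function $p\mapsto\nu\{\langle p,v\rangle<0\}$ is continuous on the unit sphere, and its antipodal values sum to one. The sphere is connected, so the function equals $1/2$ at some $p$. Take $Y=\mathbb Rp$.

Now suppose $n\ge2$. Minimize $\mathbb E_\nu\ln\|Tv\|$ over matrices with $\det T=1$. This function is finite and continuous. If $w$ is a top right singular vector of $T$, then $\|Tv\|\ge\|T\|\,|\langle w,v\rangle|$. The one-dimensional marginals of $\nu$ have uniformly bounded densities, so $\mathbb E\ln|\langle w,v\rangle|$ is bounded below uniformly over unit vectors $w$. The objective therefore tends to infinity with $\|T\|$, and a minimizer $T$ exists.

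Differentiate the objective along $e^{sX}T$ for symmetric matrices $X$ of trace zero. This shows that $\tilde v=\sqrt m\,Tv/\|Tv\|$ satisfies $\mathbb E\,\tilde v\tilde v^\top=I$.

Let $\phi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\eta,\infty)$, and be linear in between. Put $\Phi(p)=\mathbb E\,\phi(\langle p,\tilde v\rangle)$. Then $\Phi(p)\ge\nu\{\langle T^\top p,v\rangle<0\}$, and
$$|\Phi(p)-\Phi(p')|\le\eta^{-1}\mathbb E|\langle p-p',\tilde v\rangle|\le\eta^{-1}\|p-p'\|.$$

Let $Z$ be an $m\times n$ matrix of independent $\mathcal N(0,1/m)$ entries. We use three standard facts [25]:

- A $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2B^2)}$.
- $\Pr(\|Z\|>3)\le e^{-m/2}$.
- The unit sphere of $\mathbb R^n$ has an $\eta^2/8$-net of size at most $(1+16/\eta^2)^n$.

For a fixed unit vector $w$ and fixed $\tilde v$, the variable $\langle Zw,\tilde v\rangle$ is standard normal. Hence $\mathbb E\,\Phi(Zw)\le\frac12+\frac\eta4$, and
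$$\Pr\big(\Phi(Zw)>\tfrac12+\tfrac\eta2\big)\le e^{-\eta^4m/32}.$$
Over the net, the failure probability is at most $e^{-\eta^4m/64}\le1/65$, because $c_0m\ge1$. So some injective $Z$ has $\|Z\|\le3$ and $\Phi(Zw)\le\frac12+\frac\eta2$ throughout the net. For this $Z$, every unit vector $w$ satisfies $\Phi(Zw)\le\frac12+\frac\eta2+\frac{3\eta}8$. Take $Y=T^\top Z\,\mathbb R^n$. ∎

**Proof of Lemma 5.4.** Choose $\eta>0$ with $\frac12+\eta<a/(1+a)$. For sufficiently small $\beta>0$,
$$(\tfrac12+\eta)e^\beta+(\tfrac12-\eta)e^{-a\beta}\le1,\tag4$$
because the left side equals one at $\beta=0$ and has negative derivative there.

Let $z$ minimize $G$ on $U$, so that $\|z\|\le M/\mu$. Put $\rho=\varepsilon/(8L)$. Maintain an unnormalized density on $U$, initially the indicator of the centered ball of radius $2M/\mu$. This ball contains the ball $B_U(z,\rho)$ of $U$.

For $m\ge2$, apply Lemma 5.3 to the normalized density, and select $U'=U\cap Y^\perp$. On receiving $(y,g)$, put
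$$h=\Pi_U(g+Qy),\qquad p=\Pi_Yh.$$
We have $\|h\|>\varepsilon$ and $\|h-p\|\le\varepsilon'$, so $p\ne0$. Multiply the density by $e^\beta$ on $\{v:\langle p,v\rangle<0\}$ and by $e^{-a\beta}$ elsewhere. By (4), its total mass does not increase.

Suppose the pair is true. The restriction of $G$ to $U$ is $\mu$-strongly convex and $2L$-smooth. So $\langle h,y-z\rangle$ is at least both $\mu\|y-z\|^2$ and $\|h\|^2/(2L)$. Averaging these bounds and using $p\perp y$,
$$-\langle p,z\rangle\ge\frac{\|h\|^2}{4L}+\frac\mu2\|y-z\|^2-\varepsilon'\|y-z\|\ge\frac{\|h\|^2}{4L}-\frac{\varepsilon^2}{128L}>\rho\|p\|.$$
Hence the density is multiplied by $e^\beta$ on all of $B_U(z,\rho)$.

The density on this ball is therefore always at least $e^{\beta(n_+-an_-)}$. Comparing its mass with the initial total mass gives
$$\beta(n_+-an_-)\le m\ln\frac{2M}{\mu\rho}\le m\Lambda.$$

For $m=1$, query the median $y$ of the density directly, and favor the half-line $\{v:\langle h,v-y\rangle<0\}$. For a true reply outside the target, $\langle h,y-z\rangle\ge\|h\|^2/(2L)>\rho\|h\|$. The same argument gives $H-AE\le H-aE\le\Lambda/\beta$. For $m=0$, query the origin; every reply is in the target. ∎

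**Proof of Lemma 5.5.** Take $a=(1+A)/2$. Constants may depend on $A$ and $C_0$. Put
$$\omega=(\ell\ln\ell)^{1/3},\qquad b=e^\omega>2,\qquad\sigma_j=b^j\mu/2,\qquad\Lambda=C_1\ell^2,$$
with $C_1$ fixed below. Let $J\le\ell/\omega$ be the largest index with $\sigma_J\le L$.

Start from $P(\mathbb R^d,0,\varepsilon)$ and the subspace $\{0\}$. At depths $j=0,\dots,J-1$, apply Lemma 5.2(i) with $\sigma=\sigma_j$ and $\lambda=\sigma_{j+1}-\sigma_j$. The subspaces grow along the recursion. By induction, each target at depth $j$ comes with a subspace $V$ such that
$$(\sigma_j-\mu/2)\Pi_{V^\perp}\preceq Q\preceq(\sigma_j-\mu/2)I.$$
This $V$ serves as $V_0$ for the next application. At depth $J$, apply Lemma 5.2(ii) with $\sigma=\sigma_J$.

Each of these $J+1$ ratios $\lambda/\sigma$ is at most $2b$, and their product is at most $2L/\sigma_0=4\kappa$. Dimensions add across levels, so the remaining targets lie on subspaces of dimension at most
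$$m_0=2(J+1)\big\lceil9\Lambda\sqrt{2b}\big\rceil.$$
At most $J'=\lceil c^{-1}\ln m_0\rceil$ applications of Lemma 5.4 reduce the dimension to one or zero. All queries come from these final searches or repeat their queries, which proves the norm bound.

Each level divides the tolerance by $8\sqrt\kappa\le e^\ell$. The requirement on $\Lambda$ thus holds at every level if
$$\Lambda\ge(C_0+2+J+J')\ell.$$
Since $J\le\ell$ and $J'=O(\ell+\ln C_1)$, a sufficiently large constant $C_1$ ensures this. With $C_1$ fixed, both $\ln m_0$ and $J'$ are $O(\omega)$.

Applying Lemma 5.1(ii) from the bottom up gives
$$D\le2\sqrt\kappa\,(C\Lambda)^{J+1}(Cm_0\Lambda)^{J'+1}.$$
The logarithms of the last two factors are $O((\ell/\omega+1)\ln\ell)=O(\omega^2)$ and $O(\omega^2)$. ∎

### A.2 Convergence analysis

**Proof of Lemma 5.6.** Put $X=(x-\theta^*,r)$ and $v^*=(\theta^*-x)/r$. We use the potential $\Omega=\ln(\|X\|^2/r)$, which is the Busemann function of hyperbolic half-space at the boundary point $\theta^*$.

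We have $\|X\|\ge r$, and $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$. So update (1) changes $\Omega$ by at most
$$\zeta\Big\langle\frac{2rX}{\|X\|^2}-(0,1),\ \hat u\Big\rangle+2\zeta^2=-\zeta\langle u(v^*),\hat u\rangle+2\zeta^2.$$
Any output therefore raises $\Omega$ by at most $\zeta(1+2\zeta)$.

For true outputs we use the identities
$$\|u(v)-u(v^*)\|^2=\frac{4\|v-v^*\|^2}{(1+\|v\|^2)(1+\|v^*\|^2)},\qquad\|(0,1)-u(v^*)\|^2=\frac4{1+\|v^*\|^2}.$$
A true Near pair has $\|y-\theta^*\|\le\|g\|/\mu$. Thus $v=(y-x)/r$ satisfies $\|v-v^*\|\le\zeta\max(1,\|v\|)$. A true Far pair has $\|x-\theta^*\|\ge\|g\|/L-\|y-x\|\ge r/\zeta$.

In either case $\|\hat u-u(v^*)\|\le2\zeta$, so $\langle u(v^*),\hat u\rangle\ge1-2\zeta^2\ge1-\zeta$. A true output thus lowers $\Omega$ by at least $\zeta'=\zeta(1-3\zeta)$.

Initially $\Omega\le\ln(2R)$. After $n_+$ true and $n_-$ false outputs, the condition on $a$ gives
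$$\Omega\le\ln(2R)-\zeta'(n_+-an_-).$$
Lemma 5.1(i) gives $H_t-AE_t\le S(n_+-an_-+1)$. Finally,
$$\|x-\theta^*\|\le\tfrac12e^\Omega\le Re^{\zeta'}\exp\!\big(-\zeta'(H_t-AE_t)/S\big),$$
and $e^{\zeta'}\le2$. ∎

**Proof of Theorem 5.7.** Put $a=(1+A)/2$ and fix $\zeta$ as in Lemma 5.6. We need a search for $\mathrm{Near}(x,r)\cup\mathrm{Far}(x,r)$ that assumes no bound on $\|\nabla F(x)\|$.

Choose an integer $s\ge2$ with $(a+1/s)/(1-1/s)\le A$, and put
$$M_j=(5\kappa)^jLr/\zeta.$$
For $j=0,\dots,s-1$, take the search of Lemma 5.5 with the origin moved to $x$, with $M=M_j$ and $\varepsilon=\zeta\mu r$, and with $a$ in place of $A$. Since $\ln(M_j/\varepsilon)=O_A(\ell)$, a common bound $D$ of the size given there applies to all of them. Run these $s$ searches in rotation, one query at a time.

Consider a run with no pair in $\mathrm{Near}\cup\mathrm{Far}$. There are three cases for search $j$.

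- If $\|\nabla F(x)\|\le M_j$, Lemma 5.5 applies. The search contributes at most $D$ to $H-aE$.
- If $\|\nabla F(x)\|\ge M_{j+1}$, each of its queries has $L\|y-x\|\le2\kappa M_j$. Hence $\|\nabla F(y)\|\ge3\kappa M_j\ge L(\|y-x\|+r/\zeta)$. A true reply would lie in Far, so all its replies are false.
- At most one $j$ falls in neither case. That search receives at most $(H+E)/s+1$ replies.

Summing gives $H-aE\le sD+(H+E)/s+1$. By the choice of $s$,
$$H-AE\le2(sD+1).$$
The rotation is therefore an $(A,2(sD+1))$-search, and Lemma 5.6 completes the proof. ∎

**Proof of Theorem 5.8.** Fix a constant $b\ge2$ and put
$$\zeta=\tfrac1{10},\qquad K=\lceil4\sqrt b\rceil\lceil\log_2(40b)\rceil+1,\qquad a=K,\qquad A=2K+1.$$
For $\sigma\ge\mu$ and $c\in\mathbb R^d$, the function
$$G(y)=F(y)+\tfrac{\sigma-\mu}2\|y\|^2+\langle c,y\rangle$$
is $\sigma$-strongly convex. Let $z$ be its minimizer, and write $h=g+(\sigma-\mu)y+c$ for its alleged gradient. Define the target
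$$\mathcal T(\sigma,c,x)=\{(y,g):\|h\|\le\zeta\sigma\|y-x\|\}.$$
A true pair lies in this target whenever
$$\|h\|\le\sigma\|x-z\|/20.\tag5$$
Indeed, then $\|y-z\|\le\|x-z\|/20$, so $\|y-x\|\ge\|x-z\|/2$.

*Base case.* If $\sigma\ge L$, then $G$ is $2\sigma$-smooth. A true gradient step with step size $1/(2\sigma)$ halves the distance to $z$. Starting from $x$, seven true replies therefore reach (5). Restarting from $x$ after every seven replies gives an $(A,7)$-search.

*Reduction.* If $\sigma<L$, put $\lambda=(b-1)\sigma$. A pair in $\mathcal T(b\sigma,c-\lambda x',x')$ satisfies $\|h+\lambda(y-x')\|\le\lambda\|y-x'\|$, or equivalently
$$\langle h,x'-y\rangle\ge\|h\|^2/(2\lambda).\tag6$$
Call this a pair *centered at $x'$*. We use the accelerated proximal scheme of [18]. Put $w_i=i/(2\lambda)$ and $B_i=w_1+\dots+w_i\ge\lambda w_i^2$. From $v_0=y_0$, request a pair $(y_i,g_i)$ centered at
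$$x_i=\frac{B_{i-1}y_{i-1}+w_iv_{i-1}}{B_i},$$
and set $v_i=v_{i-1}-w_ih_i$. For a true pair, convexity and (6) give
$$\begin{aligned}B_iG(y_i)-B_{i-1}G(y_{i-1})-w_iG(z)&\le B_i\langle h_i,y_i-x_i\rangle+w_i\langle h_i,v_{i-1}-z\rangle\\&\le\tfrac12\|v_{i-1}-z\|^2-\tfrac12\|v_i-z\|^2.\end{aligned}$$
So $n$ true pairs give $G(y_n)-G(z)\le2\lambda\|y_0-z\|^2/n^2$. For $n=\lceil4\sqrt b\rceil$, this halves the distance to $z$.

Starting at $x$, perform $\lceil\log_2(40b)\rceil$ such runs in succession. Then request one more pair centered at the resulting point $x'$. If all $K$ pairs are true, (6) and $\langle h,y-z\rangle\ge0$ give, for the last pair,
$$\|h\|\le2\lambda\|x'-z\|\le\sigma\|x-z\|/20.$$
By (5), that pair is in $\mathcal T(\sigma,c,x)$. Restart from $x$ after every block of $K$ pairs. Each completed block that avoids the target contains a false pair, so $n_+-Kn_-\le K$.

*Conclusion.* In Lemma 5.1 we now have $S=2D$ for integer $D$. Recursing through $J=\lceil\log_b\kappa\rceil$ levels gives an $(A,7(2K+2)^J)$-search for $\mathcal T(\mu,0,x)$. This target is contained in $\mathrm{Near}(x,r)$, so the same rule is a search for $\mathrm{Near}\cup\mathrm{Far}$. Lemma 5.6 yields
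$$\tau=O_b\big(\kappa^{\log_b(2K+2)}\big),\qquad\log_b(2K+2)=\frac12+O\Big(\frac{\log\log b}{\log b}\Big)\quad(b\to\infty).$$
Choose $b$ so that the exponent is at most $1/2+\gamma$. Each level stores $O(1)$ vectors and performs $O(1)$ vector operations per reply. ∎

### A.3 Full algorithm

```
Server:
    (x, r) ← (θ₀, R)
    repeat:
        (y, g) ← Confirm(Near(x,r) ∪ Far(x,r))
        update (x, r) by (1)

Confirm(P), with W from Lemma 5.1:
    start a search for P
    repeat:
        y ← the search's pending query;  receive g
        if (y, g) ∉ P:
            pass g to the search
        else:
            w ← 1
            while 0 < w < W:
                query y;  receive g'
                w ← w + 1 if g' = g, otherwise w − 1
            if w = W: return (y, g)
```

For Theorem 5.7, the outermost search rotates through $s$ scales. Each scale nests the reductions of Lemmas 5.2 and 5.4, and each reduction obtains its pairs from Confirm. For Theorem 5.8, the search nests the proximal reduction in its proof. In both servers, a reply is offered to the outermost active call of Confirm first, and reaches an inner call only when it is passed on.
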